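\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\orth}{orth}

\title{A Short Convergence Proof for Muon in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedMuon runs the Muon optimizer on several workers and periodically averages their variables and momenta. Zhang and Gao bounded its convergence rate for nonconvex problems, first under bounded variance and then under heavy-tailed noise, by estimating two consensus errors and a gradient estimation error. This paper derives both theorems from a single error estimate. Each local momentum is a convex combination of past stochastic gradients, and a bound on its distance to the global gradient can be read off the weights. The proof is elementary and self-contained. It holds for the full range of parameters, enlarges no constant, and removes one term from the bound. It also covers the iterations before the first communication, where the original argument has a gap.
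\end{abstract}

\section{Introduction}
Muon \cite{jordan} is a momentum method for matrix variables. If the momentum $M\in\mathbb{R}^{m\times n}$ has the compact singular value decomposition $M=U\Sigma V^T$, then Muon steps against the direction
\begin{equation}
\orth(M)=UV^T\ ,\qquad \orth(0)=0\ .
\end{equation}
On one machine its analysis is short. The loss decreases when the momentum is close to the gradient, and the momentum stays close to the gradient because the steps have bounded length.

Zhang and Gao \cite{zg} introduced a federated version, FedMuon. They showed that it attains linear speedup with hyperparameters that require no knowledge of the problem, and that it tolerates heavy-tailed noise without clipping. Their proof connects the momentum $M^{(k)}_t$ of worker $k$ to the global gradient through two intermediate quantities, where a bar denotes the average over the $K$ workers:
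\begin{equation}\label{eq:chain}
M^{(k)}_t\ \longrightarrow\ \bar M_t\ \longrightarrow\ \frac1K\sum_{j=1}^K\nabla f^{(j)}(X^{(j)}_t)\ \longrightarrow\ \nabla f(\bar X_t)\ .
\end{equation}
Each arrow has its own lemma. The first two require recursions, the first depends on the third, and the first two are estimated again for heavy tails. We therefore ask: \textbf{can FedMuon be analyzed with just one error term, like Muon on one machine?}

We show that it can. We discard both intermediate quantities and write $M^{(k)}_t$ as a convex combination of the stochastic gradients of all workers. Three facts about the weights then bound its error. Here $\beta$ is the momentum coefficient and $\tau$ is the communication period.
\begin{itemize}
\item The mean age of a gradient is at most $1/\beta$. This controls the bias from evaluating gradients at other points.
\item From the first communication on, the gradients not yet shared have total weight at most $\beta\tau$. Heterogeneity enters only through them.
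\item Each shared gradient, apart from the initial ones, has weight at most $\beta/K$. This gives linear speedup under both noise models.
\end{itemize}
Table~\ref{table} compares this proof with the original one.

\section{Related Work}
\subsection{Federated Optimization}
Local updates with periodic averaging are the basis of FedAvg \cite{mcmahan}. The usual analysis follows the averaged iterate and bounds the deviation of the workers from it \cite{stich,yu}. We also follow the averaged iterate.

The closest work is \cite{zg}, to which the algorithm and the convergence theorems are due. We know of no other proof of those theorems. Other work on federated Muon uses different updates. For example, \cite{takezawa} showed that local Muon can fail when only the variables are averaged, and corrected it with control variates, while \cite{liufed} mixed a global direction into each local step. The minimax extension \cite{zgminimax} also uses control variates, and it again bounds a momentum consensus error and a gradient estimation error separately. Fully decentralized variants are studied in \cite{suda}.

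\begin{table}[t]
\centering\small
\caption{The two proofs, each covering both noise models. The seven lemmas of \cite{zg} are B.1--B.4, C.1, C.4 and C.5.}
\label{table}
\begin{tabular}{l|c|c}
\toprule
 & \textbf{Zhang and Gao \cite{zg}} & \textbf{This paper}\\
\midrule
Error terms in the descent inequality & 3 & 1\\
Momentum consensus estimate & one per noise model & not needed\\
Noise models & treated separately & treated together\\
Heavy-tailed martingale inequality & quoted, used four times & proved, used once\\
Distinct lemmas & 7 & 3\\
Term $8\beta\eta\tau^2nL$ in the bound & present & absent\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Muon}
The single-machine argument goes back to the analysis of normalized SGD with momentum by Cutkosky and Mehta \cite{cm}. They combined a descent inequality with an expansion of the momentum error into bias and noise. This scheme was carried over to Muon in \cite{li,kovalev,pethick,shen}, and our Lemma~\ref{lem:descent} is the usual descent inequality, averaged over the workers. Normalized methods were shown to converge under heavy-tailed noise without clipping in \cite{hubler,liuzhou}, and recent results of this kind for Muon include \cite{choudhury,hps}. Our Lemma~\ref{lem:noise} is a form of the von Bahr--Esseen inequality \cite{vbe}, which \cite{hubler} used for the same purpose. We prove it by the classical symmetrization argument. Neither lemma is new. Our contribution is Lemma~\ref{lem:error}, which expands the momentum across time and workers at once, together with the treatment of the first round.

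\section{Problem Setup}
\subsection{Problem Definition}
The goal is to minimize $f=\frac1K\sum_{k=1}^K f^{(k)}$ over $\mathbb{R}^{m\times n}$, where worker $k$ can sample stochastic gradients $\nabla f^{(k)}(X;\xi)$ of $f^{(k)}$. As in the analysis of \cite{zg}, all workers start at the same point $X_0$, samples are independent across workers and iterations, and $\orth$ is computed exactly. We write $\Delta=f(X_0)-\inf f$ and assume that it is finite.

The Frobenius, nuclear and spectral norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_2$. The last two are dual under the trace inner product. We use the standard facts $\|A\|_F\le\|A\|_*\le\sqrt n\|A\|_F$ and
\begin{equation}\label{eq:orth}
\langle M,\orth(M)\rangle=\|M\|_*\ ,\quad \|\orth(M)\|_2\le1\ ,\quad \|\orth(M)\|_F\le\sqrt n\ .
\end{equation}

\subsection{Assumption}
The assumptions are those of \cite{zg}. Each is required for all $k$ and all matrices $X,X'$.
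\begin{assumption}\label{as:smooth}
$\|\nabla f^{(k)}(X)-\nabla f^{(k)}(X')\|_F\le L\|X-X'\|_F$.
\end{assumption}
\begin{assumption}\label{as:noise}
$\E[\nabla f^{(k)}(X;\xi)]=\nabla f^{(k)}(X)$ and, for a fixed $p\in(1,2]$, $\E\|\nabla f^{(k)}(X;\xi)-\nabla f^{(k)}(X)\|_F^p\le\sigma^p$.
\end{assumption}
\begin{assumption}\label{as:het}
$\frac1K\sum_{k=1}^K\|\nabla f^{(k)}(X)-\nabla f(X)\|_F^2\le\delta^2$.
\end{assumption}
Bounded variance is the case $p=2$. We set $c_2=1$, and $c_p=2$ for $p<2$.

\section{Algorithm}
Algorithm~\ref{alg} restates FedMuon \cite[Algorithm 1]{zg}. A worker samples its gradient \emph{before} any averaging in that iteration, so we give the query point its own name, $Y^{(k)}_t$, and write
\[
G^{(k)}_t=\nabla f^{(k)}(Y^{(k)}_t;\xi^{(k)}_t)\ .
\]
Communication preserves averages. Hence, for every $t$,
\begin{equation}\label{eq:avg}
\bar X_{t+1}=\bar X_t-\frac\eta K\sum_{k=1}^K\orth(M^{(k)}_t)\ .
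\end{equation}
By Eq.~\eqref{eq:orth}, each local step and each step of $\bar X_t$ has Frobenius length at most $\eta\sqrt n$.

\begin{algorithm}[ht]
\caption{FedMuon \cite{zg}}
\label{alg}
\begin{algorithmic}[1]
\STATE $X^{(k)}_0=Y^{(k)}_0=X_0$ and $M^{(k)}_0=G^{(k)}_0$
\FOR{$t=0,\dots,T-1$, on each worker $k$}
\STATE $X^{(k)}_{t+1}=Y^{(k)}_{t+1}=X^{(k)}_t-\eta\orth(M^{(k)}_t)$
\STATE $M^{(k)}_{t+1}=(1-\beta)M^{(k)}_t+\beta G^{(k)}_{t+1}$
\IF{$\tau$ divides $t+1$}
\STATE replace $X^{(k)}_{t+1}$ by $\bar X_{t+1}$ and $M^{(k)}_{t+1}$ by $\bar M_{t+1}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
\subsection{Convergence Rate Under Both Noise Models}
\begin{theorem}\label{thm}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:het} hold. For all $\eta>0$, $\beta\in(0,1)$ and integers $K,\tau,T\ge1$, Algorithm~\ref{alg} satisfies
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar X_t)\|_*
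&\le\frac{\Delta}{\eta T}+\frac{\eta nL}{2}+4\eta\tau nL+\frac{2\eta nL}{\beta}+2\beta\tau\sqrt n\,\delta\notag\\
&\quad+\sqrt n\,\sigma\left(2\beta\tau+\frac{2}{\beta T}+2c_p\Big(\frac\beta K\Big)^{1-\frac1p}\right).\label{eq:main}
\end{align}
\end{theorem}

\subsection{Recovering the Results of Zhang and Gao}
Theorems~5.1 and~5.5 of \cite{zg} bound the same average in the smaller norm $\|\cdot\|_F$. Their right-hand sides consist of the five terms on the first line of Eq.~\eqref{eq:main}, plus
\[
8\beta\eta\tau^2nL+\sqrt n\,\sigma\left(C_1\beta\tau+\frac{C_2}{\beta T}+C_3\Big(\frac\beta K\Big)^{1-\frac1p}\right).
\]
Under bounded variance, their constants $(C_1,C_2,C_3)$ are $(4,2,2)$ and ours are $(2,2,2)$. Under heavy-tailed noise, theirs are $(8\sqrt2,4\sqrt2,4\sqrt2)$ and ours are at most $(2,2,4)$. Thus Theorem~\ref{thm} implies both theorems term by term, and their rates follow with the same hyperparameters.

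\begin{corollary}[\cite{zg}]
Let $T>K^3$, $\eta=K^{1/4}T^{-3/4}$, $\beta=(K/T)^{1/2}$ and $\tau=\lceil T^{1/4}K^{-3/4}\rceil$. Under Assumptions~\ref{as:smooth}--\ref{as:het}, FedMuon communicates at most $(KT)^{3/4}$ times and satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar X_t)\|_F
= O\left(\frac{\Delta+nL+\sqrt n\,\delta}{(KT)^{1/4}}+\frac{\sqrt n\,\sigma}{(KT)^{\frac{p-1}{2p}}}\right).
\]
\end{corollary}
Indeed, with $u=(KT)^{-1/4}$ we have $\frac1{\eta T}=\frac\eta\beta=u$, $\beta\tau\le2u$, $\eta\le\eta\tau\le2u^2$ and $\frac1{\beta T}=\frac\beta K=u^2$.

\section{Sketch of the Proof}
The proof uses three lemmas, all proved in Appendix~\ref{app}. The first two are standard and do not involve the algorithm.

\begin{lemma}\label{lem:descent}
(\textbf{Descent}) Under Assumption~\ref{as:smooth}, let $X,M^{(1)},\dots,M^{(K)}$ be any matrices, let $h>0$, and put $X^+=X-\frac hK\sum_k\orth(M^{(k)})$. Then
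\[
\|\nabla f(X)\|_*\le\frac{f(X)-f(X^+)}{h}+\frac{hnL}{2}+\frac{2\sqrt n}{K}\sum_{k=1}^K\|M^{(k)}-\nabla f(X)\|_F\ .
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
(\textbf{Noise Averaging}) Let $Z_1,\dots,Z_N$ be matrix martingale differences with $\E\|Z_j\|_F^p\le\sigma^p$, where $p\in(1,2]$. Let $a_j\in[0,a]$ be deterministic with $\sum_ja_j\le1$. Then $\E\|\sum_ja_jZ_j\|_F\le c_p\sigma a^{1-1/p}$.
\end{lemma}

Lemma~\ref{lem:descent} has only one error term, and we bound it directly.

\begin{lemma}\label{lem:error}
(\textbf{Momentum Error}) Let $\rho_t=1$ for $t<\tau$ and $\rho_t=\beta\,(t\bmod\tau)$ for $t\ge\tau$. Under Assumptions~\ref{as:smooth}--\ref{as:het},
\begin{align*}
\frac1K\sum_{k=1}^K\E\|M^{(k)}_t-\nabla f(\bar X_t)\|_F
&\le\eta\sqrt nL\Big(\frac1\beta+2\tau\Big)+\rho_t(\delta+\sigma)\\
&\quad+(1-\beta)^t\sigma+c_p\sigma\Big(\frac\beta K\Big)^{1-\frac1p}.
\end{align*}
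\end{lemma}
This lemma replaces all three arrows in Eq.~\eqref{eq:chain}. The idea is to compare every past gradient of every worker with that worker's gradient at the \emph{same} point $\bar X_t$. At a common point the local gradients average exactly to $\nabla f$, so heterogeneity cancels from everything that has been communicated. What has not been communicated has weight at most $\rho_t$, and the triangle inequality suffices for it. Moreover, client drift and momentum lag become a single distance, which is paid for once. In \cite{zg}, drift is paid for again inside the momentum consensus recursion, and this produces the term $8\beta\eta\tau^2nL$.

When $\beta T\ge2$, Theorem~\ref{thm} follows by summing Lemma~\ref{lem:descent} over $t$ and inserting Lemma~\ref{lem:error}. When $\beta T<2$, the iterates move so little that smoothness alone gives the bound.

\begin{remark}
(\textbf{Two Gaps in the Original Argument}) Take $m=n=1$, $K=2$, $X_0=0$, exact gradients, and the losses $Lx^2/2\pm\delta x$. The initial momenta $\pm\delta$ are not averaged, so their consensus error is $\delta$. The bounds claimed for it in Lemmas~6.1 and~6.5 of \cite{zg} tend to zero with $\beta$, so those lemmas fail at $t=0$. Also, the proof of Lemma~B.4 there uses $\|X^{(k)}_i-X^{(k)}_{i-1}\|_F\le\eta\sqrt n$. In this example that distance is $(\tau-1)\eta$ at $i=\tau$, whenever $\eta\tau<\delta/L$. Our proof uses neither statement, and it shows that both theorems of \cite{zg} are true as stated.
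\end{remark}

\section{Conclusion}
We proved both convergence theorems for FedMuon with one estimate of the distance between a local momentum and the global gradient. Viewing the momentum as a convex combination removes the momentum consensus analysis and the separate treatment of heavy tails. The resulting bound is slightly smaller than the original one and holds in the nuclear norm.

\appendix
\section{Convergence Analysis Under Both Noise Models}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Put $A=\nabla f(X)$. By Eq.~\eqref{eq:orth} and duality, every $M$ satisfies
\[
\langle A,\orth(M)\rangle\ge\|M\|_*-\|M-A\|_*\ge\|A\|_*-2\sqrt n\,\|M-A\|_F\ .
\]
Insert this into the smoothness inequality
\[
f(X^+)\le f(X)-\frac hK\sum_{k=1}^K\langle A,\orth(M^{(k)})\rangle+\frac{h^2nL}{2}\ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
For a fixed matrix $A$ and a random matrix $Z$ with mean zero, we claim that
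\begin{equation}\label{eq:onestep}
\E\|A+Z\|_F^p\le\|A\|_F^p+c_p^p\,\E\|Z\|_F^p\ .
\end{equation}
For $p=2$, expand the square. For $p<2$, let $W=Z-Z'$, where $Z'$ is an independent copy of $Z$. Then
\begin{align*}
\E\|A+Z\|_F^p&\le\E\|A+W\|_F^p=\tfrac12\E\big[\|A+W\|_F^p+\|A-W\|_F^p\big]\\
&\le\E\big[(\|A\|_F^2+\|W\|_F^2)^{p/2}\big]\le\|A\|_F^p+2^p\,\E\|Z\|_F^p\ .
\end{align*}
The first step is Jensen's inequality and the second is the symmetry of $W$. The third uses the concavity of $x^{p/2}$ and the parallelogram law. The last uses the subadditivity of $x^{p/2}$ and Minkowski's inequality.

Apply Eq.~\eqref{eq:onestep} to each summand $a_jZ_j$, conditionally on the earlier ones. This gives $\E\|\sum_ja_jZ_j\|_F^p\le c_p^p\sigma^p\sum_ja_j^p\le c_p^p\sigma^pa^{p-1}$. Take $p$-th roots and use Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Fix $t$. The weights $w_0=(1-\beta)^t$ and $w_i=\beta(1-\beta)^{t-i}$, $1\le i\le t$, sum to one. Split $\{0,\dots,t\}$ into the shared times $S$, up to and including the latest communication, and the remaining private times $P$. If $t<\tau$, every time is private. Otherwise $P$ consists of the last $t\bmod\tau$ times. In both cases $\sum_{i\in P}w_i\le\rho_t$, and
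\[
M^{(k)}_t=\sum_{i\in S}w_i\bar G_i+\sum_{i\in P}w_iG^{(k)}_i\ .
\]
This identity holds by induction on $t$. A momentum update multiplies the old weights by $1-\beta$ and adds a private term of weight $\beta$, and a communication makes every term shared.

Write $G^{(k)}_i-\nabla f(\bar X_t)=Z^{(k)}_i+D^{(k)}_i+H^{(k)}$, where
\begin{gather*}
Z^{(k)}_i=G^{(k)}_i-\nabla f^{(k)}(Y^{(k)}_i)\ ,\qquad
D^{(k)}_i=\nabla f^{(k)}(Y^{(k)}_i)-\nabla f^{(k)}(\bar X_t)\ ,\\
H^{(k)}=\nabla f^{(k)}(\bar X_t)-\nabla f(\bar X_t)\ .
\end{gather*}
Since $\bar H=0$, the difference $M^{(k)}_t-\nabla f(\bar X_t)$ equals
\[
\underbrace{\sum_{i\in S}w_i\bar D_i+\sum_{i\in P}w_iD^{(k)}_i}_{\text{bias}}
+\underbrace{\sum_{i\in P}w_i\big(H^{(k)}+Z^{(k)}_i\big)}_{\text{private part}}
+\underbrace{\sum_{i\in S}w_i\bar Z_i}_{\text{shared noise}} .
\]

\emph{Bias.} Each $Y^{(j)}_i$ is computed in a round that starts from a common point $\bar X_s$, with $0\le i-s\le\tau$. From $\bar X_s$ it takes $i-s$ steps to reach $Y^{(j)}_i$ and $t-s$ steps to reach $\bar X_t$, each of length at most $\eta\sqrt n$. Hence $\|D^{(j)}_i\|_F\le\eta\sqrt nL\,(t-i+2\tau)$. The mean age is
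\[
\sum_{i=0}^tw_i(t-i)=\sum_{\ell=1}^t\ \sum_{i\le t-\ell}w_i=\sum_{\ell=1}^t(1-\beta)^\ell\le\frac1\beta\ ,
\]
so the bias has norm at most $\eta\sqrt nL(1/\beta+2\tau)$.

\emph{Private part.} Assumptions~\ref{as:noise} and~\ref{as:het} and Jensen's inequality give $\E\|Z^{(k)}_i\|_F\le\sigma$ and $\frac1K\sum_k\|H^{(k)}\|_F\le\delta$. The expected norm of this part, averaged over $k$, is therefore at most $\rho_t(\delta+\sigma)$.

\emph{Shared noise.} The term $i=0$, if present, has expected norm at most $(1-\beta)^t\sigma$. The rest is a combination of the $Z^{(j)}_i$ with coefficients $w_i/K\le\beta/K$, whose sum is at most one. Ordered by time and then by worker, these matrices are martingale differences, because $Y^{(j)}_i$ depends only on samples drawn before time $i$. Lemma~\ref{lem:noise} bounds the expected norm by $c_p\sigma(\beta/K)^{1-1/p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
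Suppose first that $\beta T\ge2$. Apply Lemma~\ref{lem:descent} to Eq.~\eqref{eq:avg} with $h=\eta$, sum over $t$, and take expectations:
\[
\frac1T\sum_{t<T}\E\|\nabla f(\bar X_t)\|_*\le\frac\Delta{\eta T}+\frac{\eta nL}2+\frac{2\sqrt n}{TK}\sum_{t<T}\sum_{k=1}^K\E\|M^{(k)}_t-\nabla f(\bar X_t)\|_F\ .
\]
The mean of $t\bmod\tau$ over a period, or over an initial part of one, is at most $\tau/2$. Hence
\[
\frac1T\sum_{t<T}\rho_t\le\frac\tau T+\frac{\beta\tau}2\le\beta\tau\ .
\]
Also $\frac1T\sum_{t<T}(1-\beta)^t\le\frac1{\beta T}$. Inserting Lemma~\ref{lem:error} now gives Eq.~\eqref{eq:main}.

Suppose instead that $\beta T<2$. Lemma~\ref{lem:descent} with $X=X_0$, $M^{(k)}=\nabla f(X_0)$ and $h=\eta T$ gives $\|\nabla f(X_0)\|_*\le\frac\Delta{\eta T}+\frac{\eta nLT}2$. Since $\|\bar X_t-X_0\|_F\le\eta\sqrt n\,t$, we also have $\|\nabla f(\bar X_t)\|_*\le\|\nabla f(X_0)\|_*+\eta nLt$. Therefore
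\[
\frac1T\sum_{t<T}\|\nabla f(\bar X_t)\|_*\le\frac\Delta{\eta T}+\eta nLT\le\frac\Delta{\eta T}+\frac{2\eta nL}\beta\ ,
\]
which again implies Eq.~\eqref{eq:main}.
\end{proof}

\end{document}
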